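# Sharper Regret Bounds for Batched Stochastic Linear Bandits with 1-Bit Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear bandits with $K$ arms in dimension $d$ and horizon $T$, where the learner receives one bit after every $B$ pulls. Let $L=\min\{d,\log_2K\}$ and $\tau=\min\{T,dB\}$. The work that introduced this model proved a regret lower bound of order $\min\{T,BL+\sqrt{dTL}\}$ and an upper bound with an extra term $d^{3/2}\sqrt B\log^{5/2}K$. We improve both sides. Up to logarithmic factors, we reduce the extra term to
$$\min\{\tau,\ K^{1/3}\tau^{2/3},\ \tau L\sqrt{d/B},\ d\sqrt{L\tau}\}\le d^{3/2}\sqrt{BL},$$
and we prove that an extra term $\min\{\tau,(dL)^{1/3}\tau^{2/3}\}$ is unavoidable. For $K=\widetilde O(d)$, including multi-armed bandits, the minimax regret is therefore $\widetilde\Theta(\min\{T,B+d^{1/3}\tau^{2/3}+\sqrt{dT}\})$ for all $B$ and $T$. A second lower bound shows that the polynomial dependence on $K$ is necessary, and it nearly determines the minimax regret for all $K=\mathrm{poly}(d)$ when $T\le\sqrt d\,B$. A gap of at most $\widetilde O(d^{1/3})$ remains in other regimes. For $T\ge dB$ and polynomially bounded $K,T$, any polynomial improvement of our lower bound would solve a long-standing problem on branching programs.

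## 1 Introduction

A server running a bandit algorithm may never see the rewards themselves, because they are collected by devices that can report very little. The paper [1] proposed a model of this situation. A learner prescribes $B$ pulls at a time, and an agent with no memory of earlier batches answers one yes/no question about the resulting rewards. For linear bandits, [1] proved the minimax lower bound
$$\widetilde\Omega(\min\{T,R_0\}),\qquad R_0:=BL+\sqrt{dTL}.\tag{1}$$
It also gave algorithms with expected regret
$$\widetilde O(dB+d\sqrt T)\qquad\text{and}\qquad\widetilde O\big(dB\log K+\sqrt{dT\log K}\big).\tag{2}$$
Its main guarantee for finite action sets is
$$\widetilde O\big(B\log K+d^{3/2}\sqrt B\log^{5/2}K+\sqrt{dT\log K}\big).\tag{3}$$
Closing the gap between (1) and (3) was left open. The middle term of (3) comes from an initialization stage, so one might hope to remove it. We show that it can be reduced substantially but cannot be removed, because (1) misses two effects:

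- With far fewer than $d$ bits, the learner cannot find out which arms are bad, even if this is obvious to every agent. Exploration then stays expensive, and the regret grows like $T^{2/3}$.
- An agent can exploit linearity within its own batch, but it is hard to combine measurements from different batches. With few batches, the regret depends polynomially on $K$.

Sections 1.1 and 1.2 cover earlier work and our contributions. Section 2 defines the model, Section 3 states the results, and Section 4 describes the algorithms. All proofs are in the appendices.

### 1.1 Related Work

**Bandits with Communication or Memory Constraints.** To our knowledge, (1)–(3) are the best previous bounds in this model. We take three ideas from [1]: padding batches with a *safe arm*, finding that arm by a halving tournament, and 1-bit estimation by localization followed by random thresholds. The appendix of [1] also contains the bound $\widetilde O(B+T\sqrt{d/B})$ for $K=\mathrm{poly}(d)$.

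Huang et al. [2] show that few batches and little memory together rule out near-minimax regret in multi-armed bandits. Their information bottleneck, based on a hidden set of good arms, is the closest precedent for Theorem 1. Costly exploration also produces $T^{2/3}$ rates in sparse linear bandits [3].

**Distributed Estimation.** Theorem 2 is proved through a hide-and-seek problem in the spirit of Shamir [4]. We use Fisher information bounds as in Barnes, Han and Özgür [5], and chi-square contraction as in Acharya, Canonne and Tyagi [6]. Our setting has the added difficulties that the measurements are chosen adaptively and that a nuisance parameter persists across batches.

**Replicable Rounding.** Rounding with shared randomness can make independent estimates coincide. Impagliazzo et al. [7] and Hopkins et al. [8] use shifted grids and foams [9] for this purpose. Grossman and Liu [10] first search for a short string that makes later runs agree. Algorithm 4 applies these ideas to one group of coordinates at a time.

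### 1.2 Contributions

- We prove two lower bounds that exceed (1) by polynomial factors (Theorems 1 and 2).
- We prove an upper bound on the expected regret that improves (3), under the same finite-variance assumption (Theorem 3).
- We determine the minimax regret up to logarithmic factors when $K=\widetilde O(d)$, and nearly determine it for polynomial $K$ and short horizons (Corollaries 1 and 2).
- We identify a complexity-theoretic obstacle to raising the lower bound further (Theorem 4).

## 2 Problem Setup

We use the model of [1] with the variance bound normalized to one. The learner knows a finite set $\mathcal A\subset\mathbb R^d$. Arm $a$ has mean $\mu_a=\langle a,\theta\rangle\in[-1,1]$, where $\theta$ is unknown. Pulling $A_t$ yields $\mu_{A_t}+\xi_t$, where the $\xi_t$ are i.i.d. with mean zero and variance at most one.

The $T$ pulls are divided into batches of size $B\le T$, and the last batch may be shorter. Before each batch, the learner selects its arms and a measurable map $\mathbb R^B\to\{0,1\}$, using the earlier bits and its own randomness. It then sees only the value of this map on the rewards of the batch. Computation and learner-to-agent communication are unrestricted.

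The *gap* of arm $a$ is $\max_{a'}\mu_{a'}-\mu_a$, and the regret $R_T$ is the sum of the gaps of the pulled arms. We study
$$\mathcal R=\sup_{|\mathcal A|\le K}\ \inf_{\text{algorithms}}\ \sup_{\theta,\ \text{noise}}\mathbb E[R_T],$$
assuming $d\ge2$ and $K\ge\max\{d,16\}$. Throughout,
$$L=\min\{d,\log_2K\},\qquad\tau=\min\{T,dB\}.$$
Thus $\tau$ counts the pulls in the first $d$ batches. A tilde hides factors polylogarithmic in $d$ and $T$, but not in $K$.

## 3 Main Results

### 3.1 Regret Lower Bounds

Both lower bounds use standard Gaussian noise. They are proved in Appendix B.

**Theorem 1 (Exploration-Cost Lower Bound).** *We have*
$$\mathcal R=\widetilde\Omega\big(\min\{\tau,\ (dL)^{1/3}\tau^{2/3}\}\big).$$
*For $\mathcal A=\{e_1,\dots,e_d\}$, every algorithm has worst-case expected regret $\Omega(\min\{\tau,d^{1/3}\tau^{2/3}\})$.*

For the idea, let a random half of $d$ arms be very bad, and let one other arm be better than the rest by $\varepsilon$. To find it, the learner must pull $\Omega(d)$ arms about $\varepsilon^{-2}$ times each. With few bits it cannot avoid the bad half, so it pays $\min\{d/\varepsilon^2,\varepsilon\tau\}$.

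**Theorem 2 ($|\mathcal A|$-Dependent Lower Bound).** *For each fixed $\eta\in(0,1)$,*
$$\mathcal R=\widetilde\Omega\Big(\min\Big\{\tau,\ K^{1/3}\tau^{2/3},\ \tau\sqrt{d^{1-\eta}/B},\ (d^2B\tau)^{1/3}\Big\}\Big).$$
*The hidden constant and the power of $\log d$ depend on $\eta$.*

**Remark 1 (Euclidean normalization).** These theorems concern the bounded-mean model, in which (2) and (3) are stated. The bound (1) also fails to be tight under the stronger conditions $\|a\|_2,\|\theta\|_2\le1$. For $K=d+1$, $B=d^2$ and $T=d^3$, Appendix B.1 gives $\Omega(d^{13/6})$, whereas $R_0=\widetilde O(d^2)$.

### 3.2 Regret Upper Bounds

**Theorem 3 ($|\mathcal A|$-Dependent Upper Bound).** *For every action set with at most $K$ arms, there is an algorithm with*
$$\mathbb E[R_T]=\widetilde O\big(\min\{T,\ BL+\Gamma+\sqrt{dTL}\}\big),$$
*where*
$$\Gamma=\min\Big\{\tau,\ K^{1/3}\tau^{2/3},\ \tau L\sqrt{d/B},\ d\sqrt{L\tau}\Big\}\le d^{3/2}\sqrt{BL}.$$

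In particular, the factor $\log^{5/2}K$ in (3) becomes $\log^{1/2}K$. This theorem and the next two corollaries are proved in Appendix C.

**Corollary 1 (Near-Linear-Size Action Sets).** *If $K\le d\,\mathrm{polylog}(d)$, then for all $B\le T$,*
$$\mathcal R=\widetilde\Theta\big(\min\{T,\ B+d^{1/3}\tau^{2/3}+\sqrt{dT}\}\big).$$
*The $d$-armed bandit has the same minimax rate. For $T\ge dB$, the rate is $\widetilde\Theta(B+dB^{2/3}+\sqrt{dT})$.*

For $K=\mathrm{poly}(d)$, it is shown in [1] that (1) is attained at every horizon once $B\ge d^3$. Corollary 1 shows that the exponent $3$ is sharp. Indeed, if $T=dB$ and $B=d^b$ with $0<b<3$, then $dB^{2/3}$ exceeds $B+\sqrt{dT}$ by a polynomial factor.

**Corollary 2 (General Action Sets).**

1. *If $B\ge d^3/L$ or $T\ge d^2B$, then $\mathcal R=\widetilde\Theta(\min\{T,R_0\})$.*
2. *If $K=\mathrm{poly}(d)$ and $T/B\le\max\{\sqrt d,\,d^2/K\}$, then Theorem 3 is tight within $\widetilde O(d^\eta)$ for every fixed $\eta>0$.*
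3. *For all parameters, Theorem 3 is tight within $\widetilde O(d^{1/3})$.*

When $\log K=\Theta(d^\alpha)$ with $0<\alpha<1$, part 1 needs $B\gtrsim d^{3-\alpha}$ or $T/B\ge d^2$. The corresponding conditions in [1] are $B\gtrsim d^{3+3\alpha}$ or $T/B\gtrsim d^{2+4\alpha}$. The factor $d^{1/3}$ in part 3 replaces the factor $\sqrt d$ obtained in [1] for polynomial $K$.

To see the dependence on $K$, take $B=d$ and $T=d^{3/2}$. Then $\mathcal R=d^{4/3+o(1)}$ for $K=d$, and $\mathcal R=d^{3/2+o(1)}$ for $K=d^{3/2}$. In both cases (1) gives only $d^{5/4}$.

### 3.3 Discussion and Open Problems

We do not determine $\mathcal R$ everywhere. For instance, let $d^2\le K=\mathrm{poly}(d)$ and $T\ge dB$. The term added to $B+\sqrt{dT}$ then lies between $dB^{2/3}$ and $\min\{dB,d^{3/2}\sqrt B\}$. Raising the lower end would have consequences in complexity theory.

An *oblivious branching program* reads its input bits in a fixed order, with repetitions allowed, and updates a state after each read by an arbitrary time-dependent rule. Its length is the number of reads, and its width is the number of states.

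**Theorem 4 (Obstacle to Stronger Lower Bounds).** *Fix $C,c>0$. Suppose that*
$$\mathcal R\ge d^{c}\big(B+dB^{2/3}+\sqrt{dT}\big)$$
*along some sequence of parameters with $d\to\infty$ and $K,T\le d^C$. Then some family of Boolean functions with polynomial-size circuits has, for infinitely many input lengths $N$, no oblivious branching program of length $N^{1+c/3}$ and width $2^{N^{c/3}}$.*

The proof is in Appendix D. The classical length bound at such widths is $\Omega(N\log^2N)$ [11]. Obtaining $N^{1+\Omega(1)}$ is a well-known problem [12, 13] that, to our knowledge, remains open. Theorem 4 does not say which end of the interval is correct.

## 4 Proposed Algorithms

The learner first finds a safe arm and then runs phased elimination. The four terms in $\Gamma$ correspond to taking an arbitrary safe arm or using Algorithm 2, 3 or 4, respectively.

### 4.1 Preliminaries: Readings, Spanners and Threshold Search

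Let $\ell$ be the least odd integer with $\ell\ge20\ln(2dT)$, and let $n$ be the power of two in $[2d+2,4d+4)$. We assume $B\ge\ell$ and $K\le2^d$. Appendix C.5 handles the other cases.

**Readings.** A *reading of length $s$* of arm $x$ uses $\ell s$ pulls within one batch and returns the median of $\ell$ averages of $s$ rewards. Put $\nu_s=2/\sqrt s$. By Chebyshev's and Hoeffding's inequalities, the error exceeds $\nu_s$ in absolute value with probability at most $e^{-\ell/8}\le T^{-2}$.

Our agents use rewards only through readings. We therefore analyze the process in which every reading error is clipped to $[-\nu_s,\nu_s]$. It agrees with the true process up to time $T$ with probability at least $1-1/T$, so the expected regret changes by at most $2$. From now on, a fresh reading equals
$$\mu_x+\zeta,\qquad|\zeta|\le\nu_s,\qquad\mathbb E\zeta=b_s,\tag{4}$$
with $\zeta$ independent of the past and of the other readings. Since the noise is identically distributed, the law of $\zeta$ does not depend on $x$.

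**Spanners.** By Lemma 1, every finite set $\mathcal X\subset\mathbb R^d$ has a *spanner* $x_1,\dots,x_n\in\mathcal X$, with repetitions allowed. This means that every $a\in\mathcal X$ can be written as
$$a=\sum_ic_i(a)x_i,\qquad\sum_ic_i(a)=1,\qquad\|c(a)\|_2\le1.\tag{5}$$
Because the coefficients sum to one, the unknown bias $b_s$ shifts the estimates of all arms equally.

**Threshold search.** Let $v\in[-1,1]$ be unknown. Suppose that a query at $t$ returns $\mathbf 1\{v'\ge t\}$ for some $v'$ with $|v'-v|\le\nu_s$. Start from $[\alpha,\beta]=[-1,1]$ and query the midpoint $t$. Pass to $[t-\nu_s,\beta]$ if the answer is $1$, and to $[\alpha,t+\nu_s]$ otherwise. The interval always contains $v$, and after $\ell$ queries its length is at most $2^{1-\ell}+2\nu_s\le3\nu_s$.

### 4.2 Algorithm 1: Phased Elimination with a Safe Arm

Set $\mathcal A_1=\mathcal A$. Epoch $h=1,2,\dots$ consists of the following steps.

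1. Compute a spanner of $\mathcal A_h$, and set
$$\varepsilon_h=2^{-h},\quad N_h=\lceil50\varepsilon_h^{-2}\ln(2KT^2)\rceil,\quad s=\min\{N_h,\lfloor B/\ell\rfloor\},\quad p=\lceil N_h/s\rceil.$$
Each batch of the epoch takes one reading of length $s$. Its spare slots go to the arm being read if $s=\lfloor B/\ell\rfloor$, and to the safe arm otherwise.
2. For each $i$, run a threshold search for $\mu_{x_i}$. Let $u_i$ be the final left endpoint minus $\nu_s$.
3. For each $i$, compare $p$ fresh readings with independent uniform thresholds in $[u_i,u_i+5\nu_s]$. Let $z_i$ be $u_i$ plus $5\nu_s$ times the fraction of readings above their thresholds.
4. Let $\mathcal A_{h+1}$ contain the arms $a\in\mathcal A_h$ for which $\langle c(a),z\rangle$ is within $2\varepsilon_h$ of the largest such value.

### 4.3 Algorithms 2–4: Safe Arm Identification

**Algorithm 2 (group tournament).** This is used when $K\le\tau$. Set
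$$s=\min\{\lceil(\tau/K)^{2/3}\rceil,\lfloor B/\ell\rfloor\},\qquad q=\lfloor B/(\ell s)\rfloor.$$
To query $\max_{a\in S}\mu_a$ at threshold $t$, read the arms of $S$, taking $q$ of them per batch. Each agent reports whether one of its readings is at least $t$, and the learner takes the OR of these bits. Starting from $\mathcal A$, repeatedly halve the candidate set, run a threshold search on each half, and keep the half with the larger left endpoint.

Algorithms 3 and 4 are used when $B\ge n\ell$. They fix a spanner of $\mathcal A$ and set $s=\lfloor B/(n\ell)\rfloor$. One batch can then read the whole spanner, with accuracy $\nu:=\nu_s=\widetilde O(\sqrt{d/B})$.

**Algorithm 3 (halving, as in [1]).** Repeatedly split the candidate set in half. One agent takes a vector $y$ of readings of the spanner and names a half that contains a maximizer of $\langle c(a),y\rangle$ over the candidates. Keep that half.

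Halving loses accuracy in each of its roughly $L$ rounds, since different agents have different maximizers. The next algorithm makes all agents compute the *same* maximizer, so each can send one bit of its index.

**Algorithm 4 (certified rounding).** Let $g_0$ be the largest power of two not exceeding $dB/\tau$. Start with an arbitrary safe arm. For $g=n,n/2,\dots,g_0$, perform the following stage.

1. Divide the spanner into $n/g$ groups of size $g$, and set $\rho=16g\nu\sqrt\ell$. Call a discrete set $Z\subset\mathbb R^g$ *clean at $y$* if the distances $\rho_1\le\rho_2\le\cdots$ from $y$ to its points satisfy
$$\rho_1\le\rho,\qquad\rho_j\ge\rho\,j^{1/(2g)}\quad\text{for all }j\ge2.$$
2. For each group, draw a homogeneous Poisson process $Z$ on $\mathbb R^g$ with one expected point per ball of radius $\rho$. In one batch, an agent reads the group and reports whether $Z$ is clean at its vector of readings. Spare slots go to the safe arm. Repeat with fresh $Z$ and fresh readings until the answer is yes, and keep that $Z$.
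3. Use $\lceil\log_2K\rceil$ further batches. In batch $j$, the agent reads the whole spanner and rounds each group to the nearest point of its kept set, obtaining $z\in\mathbb R^n$. It sends bit $j$ of the index of $\arg\max_a\langle c(a),z\rangle$, with a fixed rule for ties.
4. The arm with the received index becomes the safe arm. If the index is invalid, take any arm.

Smaller groups give more accurate rounding but need more batches in step 2. Those batches are affordable because the previous stage has already improved the safe arm.

## 5 Conclusion

One-bit feedback adds a cost beyond $BL+\sqrt{dTL}$, and that cost stops growing after about $d$ batches. We determined the resulting minimax regret for near-linear-size action sets, nearly determined it for polynomial-size sets at short horizons, and narrowed the gap in general. The main open question is whether regret $\widetilde O(B+dB^{2/3}+\sqrt{dT})$ is achievable for every polynomial-size action set.

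## References

[1] *Batched Stochastic Linear Bandits with 1-Bit Communication Constraints.* arXiv:2605.30976, 2026.

[2] R. Huang, Z. Lyu, X. Zhu, Z. Huang. Few batches or little memory, but not both: simultaneous space and adaptivity constraints in stochastic bandits. arXiv:2603.13742, 2026.

[3] B. Hao, T. Lattimore, M. Wang. High-dimensional sparse linear bandits. NeurIPS, 2020.

[4] O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. NeurIPS, 2014.

[5] L. P. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. JMLR, 2020.

[6] J. Acharya, C. L. Canonne, H. Tyagi. Inference under information constraints I: lower bounds from chi-square contraction. IEEE Trans. Inf. Theory, 2020.

[7] R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. STOC, 2022.

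[8] M. Hopkins, R. Impagliazzo, D. Kane, S. Liu, C. Ye. Replicability in high dimensional statistics. arXiv:2406.02628, 2024.

[9] G. Kindler, R. O'Donnell, A. Rao, A. Wigderson. Spherical cubes and rounding in high dimensions. FOCS, 2008.

[10] O. Grossman, Y. P. Liu. Reproducibility and pseudo-determinism in log-space. SODA, 2019.

[11] L. Babai, N. Nisan, M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. JCSS, 1992.

[12] E. Viola. Challenges in computational lower bounds. arXiv:1311.5467, 2013.

[13] H. Yu, W. Zhan. Randomized vs. deterministic separation in time-space tradeoffs of multi-output functions. arXiv:2306.15817, 2023.

[14] E. Hazan, Z. Karnin, R. Meka. Volumetric spanners: an efficient exploration basis for learning. arXiv:1312.6214, 2013.

[15] A. Bhaskara, S. Mahabadi, A. Vakilian. Tight bounds for volumetric spanners and applications. arXiv:2310.00175, 2023.

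[16] J. Jacod, A. N. Shiryaev. *Limit Theorems for Stochastic Processes.* Springer, 2003.

## Appendix A. Experimental Design and Information Inequalities

The three lemmas in this section are versions of known facts. The first applies the determinant argument of [15] for volumetric spanners [14] after appending a constant coordinate.

**Lemma 1.** *If $n\ge2d+2$, every finite nonempty $\mathcal X\subset\mathbb R^d$ contains points $x_1,\dots,x_n$ satisfying (5).*

*Proof.* Write $\bar a=(a,1)$ and work in the span of these vectors. Choose the $x_i$ to maximize $\det V$, where $V=\sum_i\bar x_i\bar x_i^\top$, and put $[a,a']=\bar a^\top V^{-1}\bar a'$. Since $\sum_i[x_i,x_i]\le d+1$, some $i$ has $[x_i,x_i]\le1/2$. Replacing this $x_i$ by $a$ multiplies the determinant by
$$(1-[x_i,x_i])(1+[a,a])+[x_i,a]^2.$$
This factor is at most one, so $[a,a]\le1$. The coefficients $c_j(a)=[x_j,a]$ satisfy $\sum_jc_j(a)\bar x_j=\bar a$ and $\|c(a)\|_2^2=[a,a]$. ∎

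**Lemma 2.** *Let $X_1,\dots,X_N$ be independent Bernoulli$(p)$ variables. Let $u\in[0,1]^N$ be a random vector, possibly dependent on $X$, that takes at most $2^M$ values. Then*
$$\mathbb E\sum_iu_i\le\frac2p\Big(M+\mathbb E\sum_iu_iX_i\Big).$$

*Proof.* For fixed $v\in[0,1]$, we have $\mathbb Ee^{-vX_i}\le e^{-pv/2}$. Summing over the possible values of $u$ gives $\mathbb E\exp(\sum_i(pu_i/2-u_iX_i))\le2^M$. Now apply Jensen's inequality. ∎

Write $h^2(P,P')=1-\int\sqrt{dP\,dP'}$. Then $h$ is a metric, $h^2\le\chi^2$, and $\mathrm{TV}\le\sqrt2\,h$. For a smooth path of laws with Fisher information $\mathcal I(t)$, applying Cauchy–Schwarz to $\sqrt{p_1}-\sqrt{p_0}=\int_0^1\partial_t\sqrt{p_t}\,dt$ gives
$$h^2(P_0,P_1)\le\frac18\int_0^1\mathcal I(t)\,dt.\tag{6}$$
The next lemma is a discrete-time form of standard facts on Hellinger processes [16].

**Lemma 3.** *Let $P,P'$ be laws of a finite sequence. Suppose that the conditional laws $P_m,P'_m$ of its $m$-th entry given the past are mutually absolutely continuous. Put $H=\sum_mh^2(P_m,P'_m)$. Then:*

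1. *$\mathbb E_P\min\{1,H\}\le10h^2(P,P')$.*
2. *Every event $E\subseteq\{H\le1/32\}$ satisfies $P'(E)\ge P(E)-1/4$.*

*Proof.* Let $Z=\sqrt{dP'/dP}$. Iterated conditioning gives
$$\mathbb E_P\Big[Z\prod_m(1-h^2(P_m,P'_m))^{-1}\Big]=1.\tag{7}$$
The product is at least $1+H$, so $\mathbb E_P[ZH]\le1-\mathbb E_PZ=h^2(P,P')$. Also $P(Z<1/2)\le4\mathbb E_P(1-Z)^2=8h^2(P,P')$. Part 1 follows from $\min\{1,H\}\le2ZH+\mathbf 1\{Z<1/2\}$.

For part 2, let $P''$ use the kernel $P'_m$ while the running sum defining $H$, including term $m$, is at most $1/32$. Afterwards let it use $P_m$. Then $P''(E)=P'(E)$. For the pair $P,P''$, the product in (7) is at most $32/31$. Hence $h^2(P,P'')\le1/32$ and $\mathrm{TV}(P,P'')\le1/4$. ∎

## Appendix B. Proofs of Lower Bounds

With the standard basis and $\theta\in\{e_1,e_2\}$, the first batch alone gives worst-case regret at least $B/2$. We use this for degenerate parameter values. Replacing $d$ by $d-1$ changes the claimed bounds by constant factors, so we may assume $K>d$.

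In each proof, $R$ is the worst-case expected regret of an arbitrary algorithm on the constructed action set. We count only the first $T_0\le T$ pulls. Given the learner's random seed, these are determined by the first
$$M=\lceil T_0/B\rceil-1\le T_0/B$$
bits. Lemma 2 is always applied conditionally on the seed.

### B.1 Proof of Theorem 1 (Exploration-Cost Lower Bound)

**Proposition 1.** *Let $r,k\ge1$ be integers and let $\mathcal A=\{0,e_1,\dots,e_k\}^r\subset\mathbb R^{rk}$. If $0<2\varepsilon\le\beta\le1$ and $1\le T_0\le\min\{T,rkB/128\}$, then*
$$R=\Omega\big(\min\{\beta kr^2/\varepsilon^2,\ \varepsilon T_0\}\big).$$
*This holds even when $\|\theta\|_\infty\le\beta/r$.*

*Proof.* Index the coordinates by $(j,i)\in[r]\times[k]$. Draw independent fair bits $X_{ji}$. Independently for each block $j$, let $V_j=0$ with probability $1/2$, and let $V_j$ be uniform on $[k]$ otherwise. Set
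$$\theta_{ji}=\frac{\varepsilon\mathbf 1\{V_j=i\}-\beta X_{ji}}r.$$
All means lie in $[-1,1]$, and the gap of an arm is the sum of its gaps in the $r$ blocks.

Let $n_0=\min\{r^2/(16\varepsilon^2),T_0/2\}$. Let $u_{ji}$ indicate that more than $n_0$ pulls use coordinate $(j,i)$. We show that
$$R\ge\min\{\beta kn_0/256,\ \varepsilon T_0/16\},$$
which suffices because $\beta k\ge\varepsilon$. Suppose that $R\le\beta kn_0/256$.

Each use of a coordinate with $X_{ji}=1$ costs at least $\beta/(2r)$. Therefore $\mathbb E\sum u_{ji}X_{ji}\le2rR/(\beta n_0)\le rk/128$, and Lemma 2 gives $\mathbb E\sum u_{ji}\le rk/16$. It follows that
$$\frac1{rk}\sum_{j,i}\mathbb P(X_{ji}=0,\,u_{ji}=0\mid V_j=0)\ge\frac12-\frac2{16}=\frac38.\tag{8}$$

Fix $X$ and all $V_{j'}$ with $j'\ne j$, and compare $V_j=0$ with $V_j=i$. Stop just before the number of uses of $(j,i)$ would exceed $n_0$. The stopped reward sequence determines $u_{ji}$. The KL divergence between its two laws is at most $n_0\varepsilon^2/(2r^2)\le1/32$, so by Pinsker's inequality their total variation distance is at most $1/8$. Thus the average in (8) is still at least $1/4$ when each term is conditioned on $V_j=i$ instead.

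If $V_j=i$ and $X_{ji}=u_{ji}=0$, then block $j$ contributes regret at least $\varepsilon T_0/(2r)$. Since $\mathbb P(V_j=i)=1/(2k)$,
$$R\ge\frac{rk}4\cdot\frac1{2k}\cdot\frac{\varepsilon T_0}{2r}=\frac{\varepsilon T_0}{16}.\qquad∎$$

To prove Theorem 1, we may assume $\tau\ge256$. Take $\beta=1$, $T_0=\lfloor\tau/256\rfloor$, and
$$r=\min\Big\{d,\Big\lfloor\frac{\ln K}{\ln(d+1)}\Big\rfloor\Big\},\qquad k=\lfloor d/r\rfloor,\qquad\varepsilon=\tfrac12\min\{1,(dr/\tau)^{1/3}\}.$$
Then $(k+1)^r\le K$, $d/2\le rk\le d$, and $kr^2/\varepsilon^2\ge\varepsilon\tau$. Hence $R=\Omega(\varepsilon\tau)$, and the first claim follows from $r=\widetilde\Omega(L)$. For the second claim, take $r=1$ and represent the zero arm by a basis vector whose mean is zero.

For Remark 1, take $r=1$, $k=d$, $\beta=d^{-1/2}$, $\varepsilon=d^{-5/6}/2$ and $T_0=\lfloor T/128\rfloor$.

### B.2 Proof of Theorem 2 ($|\mathcal A|$-Dependent Lower Bound)

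Set
$$k=\lceil8/\eta\rceil,\qquad w=\lceil400\ln d\rceil,\qquad Q=w^{k+1},\qquad T_0=\lfloor\tau/Q\rfloor,$$
$$K_0=\big\lfloor\min\{K-1,\,d^2B/\tau\}\big\rfloor,\qquad r=\frac{K_0}d,\qquad\gamma=\frac1w\min\Big\{1,\sqrt{\frac{d^{1-\eta}}B},\Big(\frac{K_0}\tau\Big)^{1/3}\Big\}.$$
By the first-batch bound, we may assume that $\tau\ge Q$ and that $d$ is large in terms of $\eta$. Below, $o(1)$ refers to $d\to\infty$, uniformly in $B,T,K$. Note that
$$d\le K_0\le d^2,\qquad M\le Mr\le d/Q.\tag{9}$$
It suffices to show $R=\Omega(\gamma\tau/Q)$. Since $K_0/\gamma^2\ge\gamma\tau$, we may assume
$$\gamma^2R\le K_0/Q.\tag{10}$$
We will deduce that $R\ge\gamma T_0/8$.

**Part 1: The instances.** There is a list $\mathcal S$ of $K_0$ subsets of $[d]$, each of size $w$, with the following properties:

- **(F1)** Every coordinate belongs to at most $2K_0w/d$ members.
- **(F2)** If $|U|\le d^{1-\eta}$, then at most $|U|$ members have more than $k$ elements in $U$.

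To see this, draw the members independently and uniformly. By a Chernoff bound, (F1) fails with probability at most $de^{-w/3}$. A given member has more than $k$ elements in a given such $U$ with probability at most $(wd^{-\eta})^{k+1}\le d^{-4}$. Hence (F2) fails with probability at most $\sum_{u\ge1}d^u(K_0d^{-4})^u=o(1)$.

The action set consists of $0$ and the vectors $a_S=\mathbf 1_S/w$ for $S\in\mathcal S$. Draw the following independently:

- a vector $X\in\{0,1\}^d$ with i.i.d. Bernoulli$(w^{-2})$ entries;
- a vector $z\in\mathbb R^d$ with i.i.d. entries of density $e^{-|x|}/2$;
- a uniform member $S$ of $\mathcal S$.

For fixed $X$, "parameter $x$" means $\theta=\gamma x-X/2$. The *null* parameter is $z$, and the *planted* parameter is $z+\mathbf 1_S$. Probabilities refer to the null unless stated otherwise. Under the null, $S$ is independent of the run of the algorithm.

Call $z$ *typical* if $|\langle a,z\rangle|\le1/4$ for every arm $a$. We have $\mathbb Ee^{tz_i}\le e^{2t^2}$ for $|t|\le1/2$, so $z$ is typical except with probability $2K_0e^{-w/128}=o(1)$. For typical $z$, both the null and the planted means lie in $[-1,1]$. The protocol is defined for every parameter, but we use its regret guarantee only for typical $z$.

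A pull of $a_{S'}$ can be simulated by averaging independent $N(\theta_i,w)$ observations over $i\in S'$. Let $\lambda_{mi}$ be $\gamma^2/w$ times the number of pulls in batch $m$ whose support contains $i$. Fix $X$, the seed and the earlier bits. By sufficiency, bit $m$ equals one with probability $\varphi_m(G_m)$, where
$$G_{mi}\sim N(\sqrt{\lambda_{mi}}\,x_i,\,1)\quad\text{independently over }i,$$
and $\varphi_m$ does not depend on $x$. Put $f_m(x)=\mathbb E_x\varphi_m(G_m)$. If $f_m$ takes the value $0$ or $1$ somewhere, it is constant, and the divergences and Fisher informations below vanish. Also, $\sum_i\lambda_{mi}\le\gamma^2B$.

Call coordinate $i$ *live* in batch $m$ if $\sum_{m'\le m}\lambda_{m'i}\le r$. Define
$$V_m=\{i:\lambda_{mi}\le w^{-2}\},\qquad U_m=\{i\notin V_m:\ i\text{ is live in batch }m\}.$$
These sets are determined before batch $m$, and $|U_m|\le w^2\gamma^2B\le d^{1-\eta}$.

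**Part 2: Low regret limits exploration.** Let $\Lambda_i=\sum_{m\le M}\lambda_{mi}$ and $W=\sum_i\min\{r,\Lambda_i\}$. Fix a typical $z$. The zero arm is available and $\gamma\le1/w$, so the gap of $a_{S'}$ is at least $\sum_{i\in S'}X_i/(4w)$. Hence $\mathbb E[\sum_iX_i\Lambda_i\mid z]\le4\gamma^2R$. Apply Lemma 2 with $u_i=\min\{1,\Lambda_i/r\}$, and then use (9) and (10):
$$\mathbb E[W\mid z]\le2w^2(Mr+4\gamma^2R)\le10w^2K_0/Q.$$

Let $\mathcal E$ be the event that the following three conditions hold:

- (a) Every $i\in S$ is live in all of the first $M$ batches.
- (b) $|S\cap U_m|\le k$ for all $m\le M$.
- (c) At most $T_0/2$ of the first $T_0$ pulls have support meeting $S$.

At most $W/r$ coordinates cease to be live. By (F1), condition (a) therefore fails with probability at most $20w^3/Q$. Next, $\sum_m|U_m|\le w^2W$, so by (F2), condition (b) fails with probability at most $10w^4/Q$. The support of a fixed arm meets $S$ with probability at most $2w^2/d$, so by Markov's inequality, (c) fails with probability at most $4w^2/d$. Averaging over $z$ gives $\mathbb P(\mathcal E)=1-o(1)$.

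Let $D_m(x,x')$ be the squared Hellinger distance between the Bernoulli laws with means $f_m(x)$ and $f_m(x')$. Put $z^m=z+\mathbf 1_{S\cap V_m}$. By the triangle inequality,
$$H:=\sum_{m\le M}D_m(z,z+\mathbf 1_S)\le2\sum_mD_m(z,z^m)+2\sum_mD_m(z^m,z+\mathbf 1_S).\tag{11}$$
We show that both sums on the right tend to zero in probability.

**Part 3: Weakly measured coordinates.** Fix $X$, $z$, the seed and the bits before batch $m$. Let $\mathcal L_S$ be the likelihood ratio of $G_m$ under $z^m$ relative to $z$. Then
$$\mathbb E_z[(\mathcal L_S-1)(\mathcal L_{S'}-1)]=\exp\Big(\sum_{i\in S\cap S'\cap V_m}\lambda_{mi}\Big)-1\le\frac{2|S\cap S'|}{w^2}.$$
This Gram matrix has nonnegative entries. By (F1), its row sums are at most $4K_0/d$, and hence so is its operator norm. Since
$$f_m(z^m)-f_m(z)=\mathbb E_z[(\varphi_m-f_m(z))(\mathcal L_S-1)],$$
we obtain
$$\sum_{S\in\mathcal S}(f_m(z^m)-f_m(z))^2\le\frac{4K_0}d\operatorname{Var}_z(\varphi_m)\le\frac{4K_0}df_m(z)(1-f_m(z)).$$
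Using $h^2\le\chi^2$ and (9), we conclude that
$$\mathbb E\sum_mD_m(z,z^m)\le4M/d=o(1).\tag{12}$$

**Part 4: Reduction to at most $k$ coordinates.** Let $O_m=(G_{mi})_{i\in V_m}$. For $J\subseteq U_m$, let $\psi_{mJ}(O_m)$ be the squared Hellinger distance between the conditional laws of bit $m$ given $O_m$ under $z$ and under $z+\mathbf 1_J$. These conditional laws do not depend on the parameter's coordinates in $V_m$. Let $\widetilde D_{mJ}$ be the mean of $\psi_{mJ}(O_m)$ under $z$, given the earlier bits. This is the squared Hellinger distance between the two laws of the pair $(O_m,\text{bit }m)$.

Suppose that all of $S$ is live in batch $m$, and let $J=S\cap U_m$. Then $z+\mathbf 1_S=z^m+\mathbf 1_J$. By data processing and $0\le\psi_{mJ}\le1$,
$$D_m(z^m,z+\mathbf 1_S)\le\mathbb E_{z^m}\psi_{mJ}(O_m)\le e\widetilde D_{mJ}+\mathbb P_{z^m}(\ln\mathcal L_S>1).$$
Under $z^m$, we have $\ln\mathcal L_S\sim N(v/2,v)$ for some $v\le1/w$. The last probability is therefore at most $e^{-w/8}\le d^{-2}$.

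Define $H_J=\sum_{m:\,J\subseteq U_m}\widetilde D_{mJ}$. On $\mathcal E$ we have
$$\sum_mD_m(z^m,z+\mathbf 1_S)\le e\sum_{J\subseteq S,\ 1\le|J|\le k}H_J+\frac1d.\tag{13}$$

**Part 5: Fisher information.** Fix $X$ and the seed. Given the earlier bits, let $F_{mi}(x)$ be the Fisher information about $x_i$ in bit $m$. For $i\in U_m$, let $\widetilde F_{mi}(x)$ be the Fisher information about $x_i$ in the pair $(O_m,\text{bit }m)$.

The variables $Z_i=G_{mi}-\sqrt{\lambda_{mi}}\,x_i$ are orthonormal, and
$$\partial_if_m(x)=\sqrt{\lambda_{mi}}\;\mathbb E_x[(\varphi_m-f_m(x))Z_i].$$
Live coordinates have $\lambda_{mi}\le r$, so Bessel's inequality gives $\sum_{i\text{ live}}F_{mi}(x)\le r$. The law of $O_m$ does not depend on the coordinates in $U_m$. The same argument, conditional on $O_m$, thus gives $\sum_{i\in U_m}\widetilde F_{mi}(x)\le r$. Define
$$I_i(x)=\mathbb E_x\sum_{m\le M}\Big[\mathbf 1\{i\text{ is live in batch }m\}F_{mi}(x)+\mathbf 1\{i\in U_m\}\widetilde F_{mi}(x)\Big].$$
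These functions do not depend on $S$, and $\sum_iI_i(x)\le2Mr$ for every $x$.

For a set $J$ with $1\le|J|\le k$, define a sequence whose $m$-th entry is:

- the pair $(O_m,\text{bit }m)$, if $J\subseteq U_m$;
- bit $m$ alone, if all of $J$ is live but $J\not\subseteq U_m$;
- a dummy symbol otherwise.

Once an entry is a dummy, so are all later entries. The type of each entry is therefore determined by the earlier entries. Let $\Pi_x^J$ be the law of this sequence under parameter $x$. By the chain rule, its Fisher information about $x_i$ is at most $I_i(x)$ for each $i\in J$.

Moreover, $H_J$ is at most the sum of the conditional squared Hellinger distances between $\Pi^J_z$ and $\Pi^J_{z+\mathbf 1_J}$. Lemma 3(1), inequality (6) and Cauchy–Schwarz give
$$\mathbb E_z\min\{1,H_J\}\le10h^2(\Pi^J_z,\Pi^J_{z+\mathbf 1_J})\le\frac{10k}8\sum_{i\in J}\int_0^1I_i(z+t\mathbf 1_J)\,dt.$$

Now average over $z$. The density of $z+t\mathbf 1_J$ is at most $e^k$ times that of $z$. Each $i\in S$ lies in at most $w^{k-1}$ of the sets $J$ in (13), and $\mathbb P(i\in S)\le2w/d$. By (9),
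$$\mathbb E\sum_{J\subseteq S,\ 1\le|J|\le k}\min\{1,H_J\}\le\frac{10k}8\,e^kw^{k-1}\cdot\frac{2w}d\cdot2Mr\le\frac{5ke^k}w=o(1).\tag{14}$$

**Part 6: Conclusion.** Combine (11)–(14) with Markov's inequality. Under the null, the following all hold with probability $1-o(1)$: $z$ is typical, $X_i=0$ for all $i\in S$, the event $\mathcal E$ occurs, and $H\le1/32$.

Apply Lemma 3(2) to the first $M$ bits, conditionally on $X$, $z$, $S$ and the seed. It shows that the same event has probability at least $1/2$ under the planted parameter.

On this event, the planted mean of $a_S$ is at least $3\gamma/4$, while every arm whose support misses $S$ has mean at most $\gamma/4$. By (c), the regret is at least $\gamma T_0/4$. Hence $R\ge\gamma T_0/8$. ∎

## Appendix C. Proof of Theorem 3 ($|\mathcal A|$-Dependent Upper Bound)

We work under (4). Gaps are nonnegative, so we may charge a safe-arm procedure for all of its pulls even if the horizon interrupts it.

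### C.1 Phased Elimination

**Lemma 4.** *If the safe arm has gap $\Delta$, then Algorithm 1 has expected regret $\widetilde O(\tau\Delta+\sqrt{dTL})$ over at most $T$ pulls.*

*Proof.* Condition on the history through step 2 of epoch $h$. Every reading of $x_i$ lies in $[u_i,u_i+5\nu_s]$. Thus $z_i$ is an average of $p$ independent variables, each with mean $\mu_{x_i}+b_s$ and range $5\nu_s$. These variables are also independent across $i$. By (5) and Hoeffding's inequality, every $a\in\mathcal A_h$ satisfies
$$\mathbb P\big(|\langle c(a),z\rangle-\mu_a-b_s|>\varepsilon_h\big)\le2e^{-ps\varepsilon_h^2/50}\le\frac1{KT^2}.$$
With probability at least $1-1/T$, no such deviation occurs in any completed epoch. The bias $b_s$ cancels in comparisons, so on this event an optimal arm always survives and all arms in $\mathcal A_h$ have gap at most $8\varepsilon_h$.

A complete epoch $h$ has at least $4^h$ pulls, so there are $O(\log T)$ epochs. Apart from safe-arm padding, epoch $h$ makes at most $2n(\ell+p)\ell s=\widetilde O(dL/\varepsilon_h^2)$ pulls. Their regret is
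$$\widetilde O\big(\varepsilon_h\min\{T,dL/\varepsilon_h^2\}\big)=\widetilde O(\sqrt{dTL}).$$
An epoch that pads with the safe arm has $p=1$, and hence only $n(\ell+1)$ batches. The total number of such padding pulls is at most $\min\{T,\widetilde O(dB)\}=\widetilde O(\tau)$. ∎

### C.2 Group Tournament

**Lemma 5.** *If $K\le\tau$, then Algorithm 2 has regret $\widetilde O(B+K^{1/3}\tau^{2/3})$ and returns an arm with gap $\widetilde O((K/\tau)^{1/3})$.*

*Proof.* Since $\tau/K\le B$, we have $s\ge(\tau/K)^{2/3}/(2\ell)$, and so $\nu_s=\widetilde O((K/\tau)^{1/3})$. The largest reading in a set is within $\nu_s$ of its largest mean, so the threshold searches are valid. Each halving therefore lowers the best remaining mean by at most $3\nu_s$.

There are at most $\lceil\log_2K\rceil=O(\log T)$ halvings, each using $2\ell$ queries. A query takes at most $B\lceil K/q\rceil\le B+2K\ell s$ pulls, and $Ks\le2K^{1/3}\tau^{2/3}$. ∎

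### C.3 Halving

**Lemma 6.** *Algorithm 3 has regret $O(BL)$ and returns an arm with expected gap $\widetilde O(L\sqrt{d/B})$.*

*Proof.* The algorithm uses at most $\lceil\log_2K\rceil$ batches, which gives the regret bound. For $S\subseteq\mathcal A$, put $F_S(y)=\max_{a\in S}\langle c(a),y\rangle$ and $\Phi(S)=\mathbb EF_S(y)$. If $a$ attains the maximum, then resampling $y_i$ lowers $F_S$ by at most $2\nu|c_i(a)|$. The one-sided Efron–Stein inequality and (5) give $\operatorname{Var}F_S\le4\nu^2$.

Suppose that $S$ is split into $S_0$ and $S_1$. The kept half $S'$ satisfies $F_{S'}(y)=F_S(y)$, so
$$\Phi(S')\ge F_S(y)-\sum_{j=0}^1|F_{S_j}(y)-\Phi(S_j)|.$$
Each round thus lowers $\Phi$ by at most $4\nu$ in expectation. Finally, $\Phi(\mathcal A)\ge\max_a\mu_a+b_s$ and $\Phi(\{a\})=\mu_a+b_s$. The expected gap is therefore at most $4\nu\lceil\log_2K\rceil$. ∎

### C.4 Certified Rounding

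**Lemma 7.** *Algorithm 4 has expected regret $\widetilde O(BL+d\sqrt{L\tau})$ and returns an arm with expected gap $\widetilde O(d\sqrt{L/\tau})$.*

*Proof.* Consider the stage with group size $g$.

**Part 1: Acceptance.** Let $y$ be the vector of readings in one attempt. By stationarity, $Z-y$ is independent of $y$ and has the same law as $Z$. The numbers $t_j=(\rho_j/\rho)^g$ are partial sums of independent standard exponential variables $E_1,E_2,\dots$. The attempt is accepted exactly when $t_1\le1$ and $t_j\ge\sqrt j$ for all $j\ge2$.

The probability $p_0$ of this event is a positive absolute constant. Indeed, by the strong law there is a $j_0$ such that, with positive probability, $\sum_{i=3}^jE_i\ge\sqrt j$ for all $j\ge j_0$. Intersect this event with the independent event $\{E_1\le1,\ E_2\ge\sqrt{j_0}\}$.

Acceptance depends only on the norms of the points of $Z-y$. In the accepted attempt, $y$ therefore keeps its original law and remains independent of $Z-y$. Let $z^{(j)}$ be the $j$-th nearest point to $y$. The rounding error $z^{(1)}-y$ has an orthogonally invariant law and norm at most $\rho$.

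**Part 2: Agreement.** Let $y'$ be a later vector of readings of the same group. The coordinates of $y'-y$ are independent, symmetric and bounded by $2\nu$, and they are independent of $Z-y$. If $y'$ is at least as close to $z^{(j)}$ as to $z^{(1)}$ for some $j\ge2$, then
$$\Big\langle y'-y,\ \frac{z^{(j)}-z^{(1)}}{\|z^{(j)}-z^{(1)}\|}\Big\rangle\ge\frac{\rho_j^2-\rho_1^2}{2(\rho_j+\rho_1)}\ge\frac{\rho\ln j}{4g}=4\nu\sqrt\ell\,\ln j.$$
By Hoeffding's inequality, this has probability at most $e^{-2\ell\ln^2j}\le j^{-\ell}$. The sum over $j\ge2$ is at most $3\cdot2^{-\ell}$.

There are at most $n$ groups, and step 3 has at most $d$ batches. Except with probability $3nd\,2^{-\ell}\le1/T$, all agents in step 3 therefore obtain the same vector $z$, formed from the points $z^{(1)}$ of the accepted attempts.

**Part 3: Accuracy.** A uniform unit vector $u\in\mathbb R^g$ satisfies $\mathbb Ee^{\langle v,u\rangle}\le e^{\|v\|^2/(2g)}$. Combine this with Part 1, independence across groups, (4) and (5). For every arm $a$, the variable $\langle c(a),z\rangle-\mu_a-b_s$ is then centered and sub-Gaussian with variance proxy
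$$\nu^2+\rho^2/g\le257g\ell\nu^2.$$
By the maximal inequality for sub-Gaussian variables, the new safe arm has expected gap at most
$$\sqrt{514\,g\ell\nu^2\ln K}+2/T=\widetilde O(\sqrt{gdL/B}).\tag{15}$$
For $g=g_0\le dB/\tau$, this is $\widetilde O(d\sqrt{L/\tau})$.

**Part 4: Regret.** Step 3 costs $O(BL)$. Given the earlier stages, step 2 uses $n/(gp_0)$ batches in expectation. Each has $g\ell s$ pulls for readings, so these pulls cost $O(B)$ in total.

Padding costs $O(B)$ in the first stage. In a later stage, apply (15) with $2g$ in place of $g$. The expected cost of padding is
$$\widetilde O\Big(\frac{dB}g\sqrt{\frac{gdL}B}\Big)=\widetilde O\Big(d\sqrt{\frac{dBL}g}\Big)=\widetilde O(d\sqrt{L\tau}),$$
because $g\ge g_0\ge dB/(2\tau)$. There are $O(\log d)$ stages. ∎

### C.5 Total Regret

If $K>2^d$, the first bound in (2) already equals $\widetilde O(R_0)$. If $K\le2^d$ and $B<\ell$, the second bound in (2) and the trivial bound $2T$ suffice, since $\min\{T,dL\}\le\sqrt{dTL}$.

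Otherwise, apply Lemma 4. An arbitrary safe arm gives the first term of $\Gamma$, and Lemmas 5, 6 and 7 give the other three.

It remains to cover the cases in which these three lemmas do not apply. If $K>\tau$, the second term exceeds the first. If $B<n\ell$, then $B=\widetilde O(d)$ and $\tau=\widetilde O(d^2)$, so the third and fourth terms are both $\widetilde\Omega(\tau)$. In these cases the first term suffices.

The learner chooses the best option from the known parameters. Together with $R_T\le2T$, this proves Theorem 3. ∎

### C.6 Proofs of Corollaries 1 and 2

For Corollary 1, use $\Gamma\le K^{1/3}\tau^{2/3}$, Theorem 1 and (1). The minimum in Theorem 1 causes no loss, because $\tau<d$ implies $\tau=T$. For the standard basis, replace (1) by the first-batch bound and the classical bound $\Omega(\min\{T,\sqrt{dT}\})$.

For Corollary 2(1), note that $\Gamma\le d^{3/2}\sqrt{BL}$. This is at most $BL$ if $B\ge d^3/L$, and at most $\sqrt{dTL}$ if $T\ge d^2B$.

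For part 2, $L$ is logarithmic, so it suffices to show that the last term in Theorem 2 can be dropped. If $KT\le d^2B$, that term is at least $K^{1/3}\tau^{2/3}$. If $T\le\sqrt d\,B$, then
$$\min\{\tau,\tau\sqrt{d/B}\}\le\tau(d/B)^{1/3}\le(d^2B\tau)^{1/3}.$$

Part 3 follows from (1), Theorem 1 and
$$\Gamma\le\min\{\tau,\ \tau^{1/3}(d\sqrt{L\tau})^{2/3}\}\le d^{1/3}\min\{\tau,\ (dL)^{1/3}\tau^{2/3}\}.\qquad∎$$

## Appendix D. Proof of Theorem 4 (Obstacle to Stronger Lower Bounds)

Suppose that the conclusion fails. Then for each constant $C'$ and all large $N$, every Boolean function on $N$ bits with a circuit of size $N^{C'}$ has an oblivious program of length $N^{1+c/3}$ and width $2^{N^{c/3}}$. We show that, for large $d$ and $K,T\le d^C$,
$$\mathcal R=\widetilde O\big(d^{2c/3}(B+dB^{2/3})+\sqrt{dT}\big).\tag{16}$$
This contradicts the hypothesis.

If $B<\ell$, then $\tau\le\sqrt{d\ell T}$ and Theorem 3 gives (16). Otherwise, set
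$$s=\min\{\lceil B^{2/3}\rceil,\lfloor B/\ell\rfloor\},\qquad\nu=\nu_s=\widetilde O(B^{-1/3}),\qquad q=\lfloor B/(\ell s)\rfloor.$$
A batch holds $q$ readings, and $B\le2q\ell s$. We run the stages $g=n,n/2,\dots,1$ of Algorithm 4 with two changes.

**Certification.** Put $\kappa=8g\nu$. Replace the Poisson process by the grid $U+\kappa\mathbb Z^g$, where $U$ is uniform on $[0,\kappa)^g$. Accept if every reading is at distance less than $\kappa/2-2\nu$ from its one-dimensional grid. The acceptance probability is $(1-1/(2g))^g\ge1/2$.

Any later reading of $x_i$ is within $2\nu$ of the accepted one. It therefore rounds to the same value $z_i$, even when $x_i$ is read without the rest of its group. As in Lemma 7, the rounding errors are independent of the accepted readings. They are also mutually independent, symmetric and bounded by $\kappa/2$. Hence any arm that maximizes $\langle c(a),z\rangle$ to within $1/T$ has expected gap $\widetilde O(g\nu)$.

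An attempt is spread over $\lceil g/q\rceil$ batches, and the learner takes the AND of the bits. All of these batches but the last hold $q$ readings. If the safe arm has gap $\Delta$, an attempt thus costs at most $4g\ell s+B\Delta$. The expected cost of certification in one stage is
$$\widetilde O\Big(B+ds+\frac dg\,B\,g\nu\Big)=\widetilde O(B+dB^{2/3}).$$

**Computing the index.** The integers $(z_i-U_i)/\kappa$ have magnitude $O(\sqrt T)$, so together they have an encoding of length $N=\Theta(d\log d)$. Hardwire $\kappa$, the offsets and the coefficients $c_i(a)$ with $O(\log d)$ bits each. A circuit of size $\mathrm{poly}(d)$ then finds an arm that maximizes $\langle c(a),z\rangle$ to within $1/T$. By assumption, each bit of this arm's index has a program with the stated length and width.

Cut each program into segments of $q$ reads. Suppose that the learner knows the state at the start of a segment. One agent can read all the arms needed in that segment, recover the input bits exactly, and compute the state at its end. Every agent computes the same state, so $\lceil N^{c/3}\rceil$ batches transmit it to the learner. The number of pulls needed for the whole index is at most
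$$B\,\lceil\log_2K\rceil\,\lceil N^{c/3}\rceil\,\big(1+N^{1+c/3}/q\big)=\widetilde O\big(d^{2c/3}(B+dB^{2/3})\big).$$

After $O(\log d)$ stages, the safe arm has expected gap $\widetilde O(B^{-1/3})$. By Lemma 4, the remaining regret is $\widetilde O(dB^{2/3}+\sqrt{dT})$. This proves (16). ∎
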